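# Counting and Sampling Multi-State Perfect Phylogenies: Exact for Three States, Approximate for Four, Hard for Twenty

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number $k$ of states, a perfect phylogeny for $n$ taxa can be found in polynomial time when one exists. The data often admit many such trees, and a single tree does not show which of its features the data support. We study **the Counting Problem**, which asks for the number of binary trees that are perfect phylogenies, and **the Sampling Problem**, which asks for a uniformly random one.

For three states, we count exactly in polynomial time and sample exactly in expected polynomial time. For four states, the case of DNA, exact counting is #P-complete, but we give a fully polynomial randomized approximation scheme and an almost uniform sampler. For twenty states, the case of amino acids, neither of these exists unless NP = RP. For every fixed $k$, approximate counting and sampling are possible in time $2^{O(\sqrt n\log n)}$ times a polynomial in the input size. For large fixed $k$, the Exponential Time Hypothesis implies that $\sqrt n$ cannot be replaced by a smaller power of $n$ for approximate counting. The algorithms rest on a reduction to packing problems at legal separators of the partition intersection graph.

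**Keywords:** perfect phylogeny, counting, random sampling, missing data, partition intersection graph, matchings, Ising model.

## 1 Introduction and Background

The input is an $n$ by $m$ matrix $M$ whose rows form a set $X$ of *taxa*. Each column, or *character*, partitions $X$ into at most $k$ nonempty sets, its *states*. For a tree $T$ with leaf set $X$, let $T(P)$ be the smallest subtree connecting $P\subseteq X$. A character is *convex* on $T$ if the subtrees $T(P)$ of its states are node disjoint. The tree is a *perfect phylogeny* if every character is convex on it. We call an unrooted binary perfect phylogeny a *solution*, and write $N(M)$ for the number of solutions.

Deciding whether $N(M)>0$ is NP-complete [3,21]. It takes polynomial time for three states [10] and for any fixed $k$ [1,17]. Gusfield [11] characterized existence, with or without missing entries, through the legal minimal separators of the partition intersection graph, and used the resulting tree to impute missing values.

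A tree returned by these methods may contain many arbitrary choices. To judge a clade or an imputed value, one wants to know how it varies over all solutions. When solutions exist, they are also exactly the most parsimonious binary trees. This leads to two problems.

**The Counting Problem:** Given $M$, compute or estimate $N(M)$.

**The Sampling Problem:** Given $M$ with $N(M)>0$, generate a uniformly random solution.

For one character there is a closed formula [5]. For two states, the solutions are the refinements of one tree and are easily counted. With no bound on the number of states, counting is #P-complete, because counting the trees consistent with given subtrees is [4]. Counting directed binary perfect phylogenies on incomplete data is also #P-complete [18].

For fixed $k$, Kannan and Warnow [17] enumerate the *minimal* perfect phylogenies, and Coulombe, Stevens and Gusfield [6] implement enumeration and counting on that basis. Gysel [12] uses minimal separators to test uniqueness. These methods do not determine $N(M)$, since one binary tree can refine many minimal trees. To our knowledge, the complexity of our two problems was not known for any fixed $k\ge3$.

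An *FPRAS* estimates $N(M)$ within relative error $\varepsilon$, with probability at least $3/4$. An *almost uniform sampler* has an output distribution within total variation distance $\varepsilon$ of uniform. Both must run in time polynomial in $n$, $m$ and $1/\varepsilon$. We prove the following.

**Theorem 1 (Three states).** *For $k\le3$, $N(M)$ can be computed in polynomial time, and an exactly uniform solution can be generated in expected polynomial time.*

**Theorem 2 (Four states).** *(a) For every $k\ge4$, computing $N(M)$ is #P-complete under Turing reductions. Under the counting Exponential Time Hypothesis (#ETH), it cannot be done in time $2^{o(n)}m^{O(1)}$.*

*(b) For $k=4$, there is an FPRAS and an almost uniform sampler.*

**Theorem 3 (Twenty states).** *For every $k\ge20$, there is neither an FPRAS nor an almost uniform sampler, unless NP = RP.*

**Theorem 4 (Any fixed number of states).** *(a) For every fixed $k$, time $2^{O(\sqrt n\log n)}m^{O(1)}$ suffices to estimate $N(M)$ deterministically within relative error $2^{-\sqrt n}$, and to sample within total variation distance $2^{-\sqrt n}$.*

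*(b) There is a fixed $k_0$ such that, for $k\ge k_0$ and any $\gamma>0$, estimating $N(M)$ within a factor of two in time $2^{O(n^{1/2-\gamma})}m^{O(1)}$ contradicts the Exponential Time Hypothesis (ETH). For randomized algorithms it contradicts randomized ETH.*

These results extend to missing data by the standard device of giving each missing entry a state of its own. A singleton state never obstructs convexity. Hence the solutions of the new matrix are the binary trees that become perfect phylogenies under some imputation. The algorithms then apply with $k$ equal to the largest total of states and missing entries in a column. For two-state data, one missing entry per column permits exact counting. With two per column, the instances in Section 4.1 show that exact counting is #P-complete, while Theorem 2(b) still gives an FPRAS.

Our dynamic program starts from the proper clusters of [1,17]. Gusfield [11] notes that only legal minimal separators with fewer than $m$ nodes are needed to decide existence. We show that the difficulty of counting lies at the legal separators with exactly $m$ nodes. Their components can be inserted into one another, and competing insertions form a packing problem. That problem is a matching problem on stars for three states, and nearly a general matching problem for four. For twenty states it can express an Ising model.

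## 2 From Trees to Packings

Throughout, $k\ge2$ is fixed and constants may depend on it. For every taxon $x$ we add the character $\{\{x\},X-x\}$, which changes no solution. Let $a_j=(2j-3)!!$, with $a_1=1$, be the number of rooted binary trees on $j$ labeled leaves.

### 2.1 Legal Sets and Their Classes

**Definition.** A set $A$ *splits* a set $P$ if $P$ meets both $A$ and $X-A$. Let $\partial A$ be the collection of states split by $A$, where states of different characters are regarded as different. A nonempty set $A\ne X$ is *legal* if $\partial A$ has at most one state of each character. A legal set is *full* if $|\partial A|=m$, and *proper* otherwise.

A proper set is a union of states of some character, so there are at most $2^km$ proper sets. Singletons and their complements are proper.

**Lemma 1.** *(a) A binary tree is a solution if and only if the two sides of every edge are legal.*

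*(b) If $A$ is the disjoint union of $B$ and $C$, and all three are legal, then $\partial A\cup\partial B\cup\partial C$ has at most one state of each character.*

*Proof.* An edge lies in $T(P)$ exactly when its sides split $P$. If the subtrees of two disjoint states share a node, that node is internal and each subtree uses at least two of its three edges. They therefore share an edge. This proves (a).

A state split by one of $A,B,C$ is split by at least two of them. Any two such states are therefore split by a common set, which proves (b). □

The *clusters* of a rooted tree are the leaf sets below its nodes, and we identify nodes with their clusters. Let $F(A)$ be the set of rooted binary trees on $A$ whose clusters are all legal, and let $f(A)=|F(A)|$. By Lemma 1, $N(M)=f(X-r)$ for any taxon $r$.

**Definition.** A *vector* $v$ selects one state $v_c$ of each character $c$. The *classes* of $v$ are the parts of the finest partition of $X$ that keeps every state outside $v$ within one part. A *bundle* is a nonempty union of classes that is disjoint from some $v_c$.

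In the partition intersection graph, the nodes are the states and intersecting states are adjacent. The classes correspond to the components left after deleting $v$. A taxon whose row equals $v$ is a class by itself.

A set $A$ is a union of classes exactly when $\partial A\subseteq v$, so nonempty unions of classes other than $X$ are legal. A class disjoint from $v_c$ is a union of other states of $c$. Consequently:

$(*)$ For each $c$, at most $k-1$ classes are disjoint from $v_c$.

In particular, a bundle has at most $k-1$ classes. Every bundle is proper.

### 2.2 The Recurrences

Let $\mathcal V$ consist of the vectors $\partial(B\cup C)$, where $B,C$ are proper and $B\cup C$ is full. This list has polynomial size. It contains $\partial A$ whenever $A$ is full and $f(A)>0$. To see this, descend through full clusters of a tree in $F(A)$ until both children are proper. By Lemma 1(b), the vector does not change during the descent.

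**Definition.** A node is a *$v$-node* if its two children are unions of classes of $v$. For a union of classes $K$, a tree in $F(K)$ is *primitive* if its root is not a $v$-node. Let $g_v(K)$ be the number of primitive trees. For a proper set $A$, let $h_v(A)$ count the trees in $F(A)$ whose root has a child $B$ with $\partial B=v$.

On singletons, $f=g_v=1$. For larger proper sets $A$ and bundles $K$, classifying trees by their roots gives

$$f(A)=\sum_{\{B,C\}}f(B)f(C)+\sum_{v\in\mathcal V}h_v(A),\tag{1}$$

$$g_v(K)=\sum_{\{B,C\}}{}'\,f(B)f(C)+\sum_{v'\in\mathcal V-\{v\}}h_{v'}(K).\tag{2}$$

The first sums run over partitions into two proper sets. The primed sum omits partitions into two unions of classes of $v$. Lemma 1(b) ensures that no tree is counted twice.

It also shows that $h_v(A)=0$ unless $A$ is a union of classes. For such a union, a *configuration* is a partition of $A$ into bundles $K_1,\dots,K_j$, together with a rooted binary *top tree* whose leaves are these bundles. Its weight is $\prod_i g_v(K_i)$.

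**Lemma 2.** *For a proper union of classes $A$, $h_v(A)$ is the total weight of the configurations in which the root of the top tree has a full child.*

*Proof.* The root of a tree counted by $h_v(A)$ is a $v$-node. Descend through $v$-nodes as far as possible. This decomposes the tree uniquely into a top tree and primitive trees on sets $K_i$.

For each $i$, some $v_c$ is not split by $K_i$. If $K_i$ is a singleton, this holds because it is proper. Otherwise a child of $K_i$ splits a state $P\ne v_c$ of some character $c$, and Lemma 1(b) applies. If $v_c\subseteq K_i$, neither child of the root of the whole tree splits $v_c$, a contradiction. Thus $K_i$ is a bundle.

Conversely, all clusters of a top tree are unions of classes and hence legal. Substituting primitive trees for its leaves reverses the decomposition. □

### 2.3 The Structure of Bundles

In this subsection, $v$ has at least $2k-1$ classes. We say that the root of a tree splits a subset of its leaves if that subset meets both children.

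**Lemma 3.** *Let $K$ be a bundle and $\tau\in F(K)$.*

*(a) No $v_c$ is contained in $K$.*

*(b) The restriction of $\tau$ to a nonempty union of classes $K'\subseteq K$ belongs to $F(K')$.*

*(c) If the root of $\tau$ splits a state $P\subseteq K$ of character $c$, then $K\cap v_c=\emptyset$.*

*Proof.* By $(*)$, $v_c$ meets at least $k$ classes, which proves (a).

For (b), let $W$ be a cluster of $\tau$. A state split by $W\cap K'$ but not by $W$ lies inside $W$ and is split by $K'$. It is then some $v_c$, contrary to (a). Hence $\partial(W\cap K')\subseteq\partial W$.

For (c), part (a) gives $P\ne v_c$. By Lemma 1(b), $K$ does not split $v_c$, and by (a) it does not contain $v_c$. □

**Definition.** For a bundle $K$, let $e(K)$ be its number of classes minus one. The bundle is *compound* if $e(K)\ge1$. A *host* of a primitive tree on a compound bundle is a class split by its root.

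Every such tree has a host. By the definition of a class, the root also splits some state contained in that host.

**Lemma 4.** *There is a constant $C_k$ with the following property. Fix a tree $\tau_D\in F(D)$ for each class $D$ of a bundle $K$. At most $(C_k|K|)^{e(K)}$ trees in $F(K)$ have these restrictions.*

*Proof.* Call a legal subset of $K$ *mixed* if it splits at least two classes. We first bound the number of mixed sets.

The bundle is a union of at most $k-1$ states of one character. Adding at most $k-2$ states, each inside a class, connects these states within every class. We obtain a family of fewer than $2k$ states such that any set splitting a class splits a member of the family inside that class.

A mixed set $W$ therefore splits two disjoint members $P,Q$ of the family. By legality, $W-P$ is a union of states of the character of $P$, and likewise for $W-Q$. Since $W=(W-P)\cup(W-Q)$, there are at most $(2k\,2^k)^2$ mixed sets.

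Now use induction on $e(K)$, the case $e(K)=0$ being trivial. Given $\tau$, consider for each class the smallest cluster containing it. Choose a class $D$ for which this cluster $U$ is minimal, and let $\tau'$ be the restriction of $\tau$ to $K-D$. Then $\tau'\in F(K-D)$ by Lemma 3(b).

If $U=D$, then $\tau$ is determined by $\tau'$ and the sibling of $D$, which is a cluster of $\tau'$.

Otherwise record $\tau'$, its cluster $Y=U-D$, and the mixed clusters of $\tau$. The first two determine $\tau$ outside $U$. By minimality of $U$, every cluster strictly inside $U$ that meets both $D$ and $Y$ is mixed. So we know all clusters $W\subseteq U$ that meet both sets.

The children of each such $W$ are then determined. Either one child meets both sets and the other is its complement in $W$, or the children are $W\cap D$ and $W\cap Y$. All remaining subtrees are subtrees of $\tau_D$ or $\tau'$.

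Thus, for each $D$ and $\tau'$, there are $O(|K|)$ possibilities for $\tau$. □

### 2.4 The Packing Sum

Let $Z_v(A)$ be the total weight of all configurations on a union $A$ of $s$ classes. If $s<3k^2$, both $Z_v(A)$ and $h_v(A)$ have a bounded number of terms. Suppose that $s\ge3k^2$.

By Lemma 3(b), $Z_v(A)=0$ unless every class $D\subseteq A$ is a bundle with $g_v(D)=f(D)>0$. In that case, define the *activity* of a compound bundle $K\subseteq A$ by

$$w(K)=\frac{g_v(K)}{\prod_{D\subseteq K}g_v(D)},$$

where the product is over classes. Call $K$ *active* if $w(K)>0$. Lemmas 3(b) and 4 give $w(K)\le(C_k|K|)^{e(K)}$.

A *packing* $\Gamma$ is a set of disjoint active bundles. Put $e(\Gamma)=\sum_{K\in\Gamma}e(K)$ and

$$\omega(\Gamma)=a_{s-e(\Gamma)}\prod_{K\in\Gamma}w(K),\qquad S=\sum_\Gamma\omega(\Gamma).\tag{3}$$

Then $Z_v(A)=S\prod_{D\subseteq A}g_v(D)$.

**Lemma 5 (Reduction).** *Suppose a subroutine evaluates (3) within relative error $\delta$, and samples in proportion to $\omega$ within distance $\delta$, whenever the supplied activities are within a factor of two of the true ones. If $n^3\delta$ is sufficiently small, polynomially many calls solve the Counting and Sampling Problems with error $O(n^3\delta)$. An exact subroutine gives exact counting, and exact sampling with expected polynomial overhead.*

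*Proof.* We evaluate (1), (2) and Lemma 2 in order of increasing set size. It remains to obtain $h_v(A)$ when $s\ge3k^2$. For any values of the bundle weights,

$$h_v(A)=Z_v(A)-\sum_{\{B,C\}}Z_v(B)Z_v(C),\tag{4}$$

where the sum is over partitions of $A$ into two proper unions of classes.

Every partition of $A$ into bundles has $j\ge3k$ parts. An unrooted binary tree on these parts has an edge with at least $j/3\ge k$ parts on each side. Rooting at that edge makes both children full, by $(*)$. Hence, for each partition, at least a $1/(2j-3)$ fraction of top trees contribute to $h_v(A)$.

It follows that $h_v(A)\ge Z_v(A)/(2n)$. Thus (4) evaluates the sum in Lemma 2, at the current estimates of the weights, within a factor $e^{\delta'}$, where $\delta'=O(n\delta)$. We allow the same factor for rounding in (1) and (2).

All three recurrences have nonnegative coefficients, and their products run over partitions into at least two parts. By induction, the estimates for a set $A$ are within a factor $e^{2\delta'(|A|-1)}$ of the true values. In particular, the supplied activities stay within a factor of two. For a randomized subroutine, taking medians makes all calls succeed with high probability.

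To sample, trace the recurrences from the root, choosing each term in proportion to its estimate. At $h_v(A)$, draw a packing and a uniform top tree, and repeat until the root has a full child. Each attempt succeeds with probability at least $1/(2n)$, and we recurse only after success. There are $O(n)$ choices, each within distance $O(n^2\delta)$ of its correct distribution. □

In the algorithms below, $v$, $A$ and $s\ge3k^2$ are as in (3).

## 3 The Counting and Sampling Problems for Three States

*Proof of Theorem 1.* Take $k=3$. Every compound bundle consists of two classes $D,D'$, and some character $c$ has exactly the states $D,D',v_c$.

Let $D$ be a host of a primitive tree on an active bundle $K$. Suppose $D$ also lies in a compound bundle $K'$, with corresponding character $c'$. The root splits the state $D$ of $c'$, so Lemma 3(c) gives $K\subseteq X-v_{c'}=K'$. Hence $K=K'$.

Regard classes as nodes and active bundles as edges. Every edge has an endpoint of degree one, so the graph is a disjoint union of stars. A packing chooses at most one edge from each star. If $W_1,\dots,W_q$ are the total activities of the stars, then

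$$S=\sum_j a_{s-j}\,[z^j]\prod_{i=1}^q(1+W_iz).$$

The coefficients are computed by dynamic programming, and tracing that computation samples a packing exactly. Lemma 5 completes the proof. □

## 4 The Counting and Sampling Problems for Four States

### 4.1 Exact Counting

Counting perfect matchings is #P-complete [22]. Under #ETH, it cannot be done in time $2^{o(\nu)}$ on graphs with $\nu$ nodes and $O(\nu)$ edges [7].

*Proof of Theorem 2(a).* Membership in #P is clear. Let $G$ be a graph. Replace any node of degree $d\ge4$ by a three-node path, giving two of its edges to one end and $d-2$ to the other. This preserves the number of perfect matchings. After a linear increase in size, we may therefore assume that $G$ has $\nu$ nodes and maximum degree three. Add *half-edges*, which have one endpoint, until every degree is three.

Create a taxon $y_u$ for each node, and two taxa $b_e,b'_e$ for each edge or half-edge $e$. Add a taxon $r$ and $p$ further taxa. The character of $e$ has the state $\{b_e,b'_e\}$, a singleton $\{y_u\}$ for each endpoint $u$, and one state containing everything else. Call this matrix $M_p$.

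Root a tree at $r$. The character of $e$ is convex exactly when the smallest cluster $K_e$ containing $b_e,b'_e$ has no other taxa except possibly those of its endpoints. In a solution the sets $K_e$ are disjoint, since none can contain another.

If $K_e$ includes zero, one or two endpoint taxa, there are respectively $1$, $2$ or $8$ trees on it whose root separates $b_e$ from $b'_e$. The tree above these clusters is arbitrary. Let $s$ be $\nu+p$ plus the number of edges and half-edges. Then

$$N(M_p)=\sum_{j=0}^{\nu}c_j\,a_{s-j},$$

where $c_j$ counts the choices of the sets $K_e$ and their trees that use $j$ endpoint taxa in total.

The ratio $a_{s-j}/a_{s-\nu}$ is a polynomial in $s$ of degree $\nu-j$. So the values $N(M_0),\dots,N(M_\nu)$ determine all $c_j$ by interpolation. Writing $8=2\cdot2+4$ on each edge that takes both endpoints gives

$$\sum_jc_jz^j=\sum_{\mu}(4z^2)^{|\mu|}(1+6z)^{\nu-2|\mu|},$$

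where $\mu$ ranges over the matchings of $G$. At $z=-1/6$, this is $3^{-\nu}$ times the number of perfect matchings. Every matrix used has $O(\nu)$ taxa and characters, so both claims follow. □

### 4.2 Approximate Counting and Sampling

We use the following result on matchings.

**Jerrum–Sinclair Theorem [15].** *Give each matching of an edge-weighted graph the product of its positive edge weights. The total weight can be estimated within relative error $\varepsilon$ with high probability, and a matching can be sampled in proportion to weight within distance $\varepsilon$. The time is polynomial in the input size, $1/\varepsilon$ and the largest edge weight.*

For $k=4$, a compound bundle is a *pair* or a *triple* of classes. The three classes of a triple are states of one character $c$, whose fourth state is $v_c$.

**Definition.** An active triple $K$ is *sheltered* if it has a class $D$ such that every bundle containing $D$ is a subset of $K$. Otherwise it is *exposed*.

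**Lemma 6.** *There are at most $s$ exposed triples. Each exposed triple $K$ satisfies $w(K)\le30\max(1,w^*)$, where $w^*$ is the largest activity of a pair contained in $K$.*

*Proof.* As in Section 3, Lemma 3(c) shows that a host in an active triple belongs to no other triple. This proves the first claim.

Let $\tau$ be primitive on an exposed triple $K=D\cup Y\cup Y'$, with host $D$. Some bundle contains $D$ and a class $E$ outside $K$. Choose $c'$ such that $v_{c'}$ avoids that bundle. By $(*)$, $v_{c'}$ meets $K$. Lemma 3(c) now shows that the root of $\tau$ splits no state of $c'$ inside $D$.

But $D$ is a union of states of $c'$, and the root splits $D$. The states of $c'$ must therefore be $D_1,D_2,E,v_{c'}$, where $D=D_1\cup D_2$ and the root separates $D_1$ from $D_2$. In particular, $Y\cup Y'\subseteq v_{c'}$.

A cluster meeting $Y\cup Y'$ splits $v_{c'}$, so it splits neither $D_1$ nor $D_2$. If $|D_i|>1$, both children of the smallest cluster containing $D_i$ split $D_i$, and hence avoid $Y\cup Y'$. Thus $D_1$ and $D_2$ are clusters.

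The clusters below the root on the paths to $D_1$ and $D_2$ split $D$. They split neither $Y$ nor $Y'$, since $D,Y,Y'$ are states of one character. The subtrees hanging from these paths therefore have leaf sets $Y$ and $Y'$, in one of six arrangements, or the single leaf set $Y\cup Y'$, in one of two.

Since $f(Y\cup Y')=f(Y)f(Y')(1+w(Y\cup Y'))$, trees with host $D$ contribute at most $8+2w^*$ to $w(K)$. There are at most three hosts. □

*Proof of Theorem 2(b).* We construct the subroutine of Lemma 5 in three steps.

*Sheltered triples.* Let $\Omega_0$ be the set of packings with no exposed triple. Represent each active pair by an edge between its classes. For each sheltered triple, choose a class $D$ as in the definition, and represent the triple by an edge between its other two classes.

Any other compound bundle containing $D$ is a pair containing one of those two classes. Hence two represented bundles intersect exactly when their edges do. So $\Omega_0$ is the set of matchings of a multigraph.

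*The factor for the top tree.* Put $\lambda_i=a_{i+1}/a_i=2i-1$. These ratios increase, so $a_i\lambda_i^{j-i}\le a_j$, with equality at $i=j$. Therefore, for $1\le j\le s$,

$$a_j\le a_j^*:=\sum_{i=1}^s a_i\lambda_i^{j-i}\le s\,a_j .$$

Define $\omega^*$ on $\Omega_0$ by replacing $a$ with $a^*$ in (3). Then

$$\omega^*(\Gamma)=\sum_{i=1}^s a_i\lambda_i^{s-i}\prod_{K\in\Gamma}w(K)\lambda_i^{-e(K)}.$$

This is a positive combination of $s$ matching weights, with edge weights $O(n^2)$ by Lemma 4. After merging parallel edges, the Jerrum–Sinclair Theorem lets us estimate its total $S^*\le sS$ and sample from it.

*Exposed triples.* For a packing $\Gamma$, let $\Lambda$ be its set of exposed triples. Replace each of them by a fixed pair of largest activity inside it if that activity is at least one, and otherwise delete it. This produces $\Gamma_0\in\Omega_0$. The map $\Gamma\mapsto(\Gamma_0,\Lambda)$ is injective and easily inverted.

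A top tree has at least $s/3$ leaves, so each replacement multiplies its factor $a_j$ by at least $s/3$. Lemma 6, with allowance for the factor of two in the activities, gives

$$\omega(\Gamma)\le\omega^*(\Gamma_0)\,\eta^{|\Lambda|},\qquad\eta=360/s.\tag{5}$$

Draw $\Gamma_0$ according to $\omega^*$. Independently put each of the $\ell\le s$ exposed triples into $\Lambda$ with probability $\eta/(1+\eta)$. Reject unless $(\Gamma_0,\Lambda)$ is the image of a packing $\Gamma$. If it is, accept with probability equal to the left side of (5) divided by the right side.

An accepted packing has distribution $\omega/S$. The acceptance probability is

$$\frac{S}{S^*(1+\eta)^\ell}=\Omega(1/s).$$

Repetition samples a packing, and estimating the acceptance probability estimates $S$. Errors in the matching routines are magnified only polynomially. Lemma 5 completes the proof. □

## 5 The Counting and Sampling Problems for Arbitrary $k$

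### 5.1 A Subexponential Algorithm

*Proof of Theorem 4(a).* We show that packings with $O(\sqrt n)$ bundles carry almost all the weight in (3). This is immediate if $s\le\sqrt n$, so suppose that $s>\sqrt n$.

Call an active bundle *small* if each of its classes has at most $\sqrt n$ taxa. A packing has at most $\sqrt n$ bundles that are not small. We claim that

$$W:=\sum_{K\text{ small}}w(K)(k/s)^{e(K)}=O(\sqrt n).$$

Choose independent uniform trees $\tau_D\in F(D)$ for the classes $D\subseteq A$. By Lemma 3(b), $w(K)$ is the expected number of primitive trees on $K$ with these restrictions.

Fix the trees $\tau_D$. For each nonsingleton class $D$, choose a character $c(D)$ with a state inside $D$ that is split by the root of $\tau_D$. If $D$ is a host of a primitive tree on $K$ with the chosen restrictions, then $K$ avoids $v_{c(D)}$ by Lemma 3(c). By $(*)$, at most $2^ks$ compound bundles admit such a tree.

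By Lemma 4, each small one contributes at most $(C_kk^2\sqrt n/s)^{e(K)}$. This is $O(\sqrt n/s)$, since $1\le e(K)<k$ and $s>\sqrt n$. Taking expectations proves the claim. It remains true when activities change by a factor of two.

A top tree has at least $s/k$ leaves. Deleting $K$ from a packing therefore multiplies its factor $a_j$ by at least $(s/k)^{e(K)}$. Summing over sets of $t$ small bundles to delete shows that packings with at least $t$ small bundles have total weight at most $SW^t/t!$.

For $t$ a sufficiently large multiple of $\sqrt n$, this is at most $2^{-t}S$. There are at most $n^k$ bundles, so all packings with at most $t+\sqrt n$ members can be listed in time $n^{O(\sqrt n)}$. Summing over this list, or sampling from it, gives the subroutine of Lemma 5 with $\delta=2^{-t}$. □

### 5.2 Encoding an Ising Model

For a loopless multigraph $G$, let

$$I(G)=\sum_{\sigma:V(G)\to\{0,1\}}(3/\sqrt5)^{\operatorname{cut}(\sigma)},$$

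where $\operatorname{cut}(\sigma)$ is the number of edges whose ends receive different values.

**Lemma 7.** *Fix an even $\Delta\ge8$. Let $G$ be $\Delta$-regular with $\nu$ nodes, and let $L\le2\nu^2$ be even, with $\nu$ and $L/\nu$ sufficiently large in terms of $\Delta$. In polynomial time one can construct a matrix $M$ and a number $Q>0$ such that*

$$N(M)=Q\,I(G)\,e^{O(\nu^2/L)}.$$

*The matrix has $O(\nu L)$ taxa and characters, and at most $12+\Delta$ states per character. The implied constants depend only on $\Delta$.*

Each node of $G$ will become a long subtree with two dominant arrangements. Each edge will become a taxon that can enter either of two such subtrees. Chains that propagate a local choice also appear in [8,14]. Here the choice controls how many positions are available to other taxa.

*Proof.* **The taxa.** For each node $u$, take a separate copy of the following rooted *skeleton*. It has a path $x_1,\dots,x_L$, with root $x_1$ and a final leaf below $x_L$. Each $x_i$ has another child $t_i$. Below $t_i$ are two fixed binary subtrees with leaf sets $A_i$ and $B_i$, which together form *slot* $i$. Set

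- $|B_j|=3$ for $j=3,6,\dots,3\nu+3\Delta/2$;
- $|A_{j+1}|=3$ for $j=L-3,L-6,\dots,L-3\nu$.

All other sets $A_i,B_i$ are singletons. The skeleton leaves are called *anchors*. Slots $i-1$ and $i+1$ together have at most six anchors.

Add sets of taxa $Y_1,\dots,Y_{L-1}$, called *tokens*, with $|Y_j|=17$ for even $j$ and $|Y_j|=1$ for odd $j$. The *range* of $Y_j$ consists of $t_j,x_j,x_{j+1},t_{j+1}$ and the internal nodes of the subtrees on $B_j$ and $A_{j+1}$. The anchors and tokens form the *site* $D_u$. The union of all sites is the *core*.

Finally, add one taxon for each edge of $G$, called a *floater*.

**The characters.** Each site $D_u$ has four types of characters. In types 1–3, its $\Delta$ incident floaters are singleton states. In every type, all taxa not mentioned form one *outer state*. Nonexistent tokens are ignored.

1. There is a character with the state $D_u$, and for each $j$ a character with the state $Y_j$.
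2. For each skeleton edge from a node $p$ to an internal child $q$, there is a character in which one state consists of the anchors below $q$ and the tokens whose ranges lie at or below $q$. Each token whose range contains both $p$ and $q$ is a separate state. There are at most two such tokens.
3. For $2\le i\le L-1$, there is a character with the states $Y_{i-1}\cup A_i$, $Y_i\cup B_i$, $Y_{i-2}$ and $Y_{i+1}$. The anchors of slots $i-1$ and $i+1$ are singletons. One further state contains the final leaf and all slots and tokens of index at least $i+2$.
4. For each even $i$, there is a character with the state $A_i\cup B_i$ in which the taxa of $Y_{i-1}\cup Y_i$ are singletons.

Type 3 has at most $12+\Delta$ states, and types 1 and 2 have fewer. Type 4 has at most $20\le12+\Delta$.

**Solutions on the core.** First delete the floaters. Type 1 makes each site and each token a pendant subtree. The sites can be joined in any of $(2\nu-5)!!$ ways, and their rooted trees are chosen independently. The trees within tokens are arbitrary and contribute a common factor.

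Type 2 forces the anchors to induce the skeleton. It also forces each token to attach, relative to the skeleton with an edge added above its root, on an edge incident with its range. Otherwise, take the first edge leaving the range on the way to the attachment. Both its ends are internal. In its character, the token's state and the state of the opposite side both pass through the far end.

Call $Y_j$ *up* if it attaches in the subtree on $B_j$, and *down* if it attaches in the subtree on $A_{j+1}$. In each case we include the edge above that subtree. Otherwise call it *loose*.

Type 3 requires that $Y_{i-1}$ be down or $Y_i$ be up, since otherwise its first two states meet at $t_i$. In order of index, the tokens therefore form a run of down tokens, then at most one loose token, then a run of up tokens.

An up or down token has one or five positions, according as its subtree has one or three anchors. A loose token $Y_j$ has seven: the edges incident with $t_j,x_j,x_{j+1},t_{j+1}$, except those leading into $B_j$ and $A_{j+1}$. If it shares an edge with a neighboring token, type 3 forces it to attach separately and closer to $t_j$ or $t_{j+1}$. Its position is then still unique.

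Conversely, all these arrangements are convex. To check this, contract an edge so that the loose token, if any, attaches at a node of its range. Refinement preserves convexity, so it suffices to check the contracted tree.

- Type 1 is immediate.
- In type 2, the specified edge separates the two large states, and the other states are pendant subtrees.
- In type 3, the first two states stay within slots $i-1,i,i+1$ and the path $x_{i-1}x_ix_{i+1}$. One of them lies on a branch strictly below $t_i$ that the other does not enter. The outer state and the state of the final leaf lie beyond opposite ends of this path. The remaining states are singletons or pendant subtrees.
- In type 4, no taxon of the outer state lies below $t_i$.

**The two modes.** A site is in *mode 0* if all tokens with $j>3\nu$ are up. It is in *mode 1* if all tokens with $j<L-3\nu$ are down. Let $W_0,W_1$ be the numbers of site trees in these modes. They are computable by summing over the $O(\nu)$ token patterns.

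The reflection $j\mapsto L-j$, with up and down exchanged, matches the patterns of the two modes. It preserves multiplicities except for the $\Delta/2$ extra three-element sets $B_j$. Hence

$$W_0=5^{\Delta/2}W_1 .$$

In any other pattern, the first $3\nu$ tokens are down and the last $3\nu$ are up. There are at most $2L$ such patterns, each of multiplicity at most $7\cdot5^{\Delta/2}$. The all-down pattern has multiplicity $5^\nu$. So there are $O(L5^{-\nu})W_1$ *exceptional* site trees.

Call an edge of a site tree *open* unless it lies below $t_i$ for an even $i$. Contract each even slot, with its contents, to a leaf. Apart from $O(\nu)$ slots, two consecutive slots then contribute $1+2+1=4$ leaves in mode 0, and $1+2+17=20$ in mode 1. A site in mode $\sigma$ therefore has

$$4L\cdot5^\sigma+O(\nu)$$

open edges. An exceptional site has at most $20L+O(\nu)$.

**Inserting the floaters.** Fix a core solution. For the floater $y$ of an edge $uu'$, call an edge *allowed* if it is an open edge of $D_u$ or $D_{u'}$, or one of the $2\nu-3$ edges joining the sites. Let $p_y$ be the number of allowed edges. Attaching $y$ anywhere else violates a character of type 1 or 4.

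Attaching all floaters as pendant leaves on allowed edges gives a solution. Indeed, in types 1–3 each floater is either a singleton or a member of the outer state attached outside the site. In type 4 it is attached outside the specified slot. So there are at least $\prod_yp_y$ extensions.

For an upper bound, insert the $\Delta\nu/2$ floaters one at a time. Each insertion adds two edges, and every segment of a forbidden edge stays forbidden. There are thus at most $\prod_y(p_y+\Delta\nu)$ extensions.

For a core solution with modes $\sigma$, the number of extensions is consequently

$$e^{O(\nu^2/L)}\prod_{uu'\in E(G)}4L\,(5^{\sigma_u}+5^{\sigma_{u'}}).$$

Discard exceptional site trees for a lower bound, and count them with mode 1 for an upper bound. This costs a factor $(1+O(L5^{-\nu}))^\nu$, which the error term absorbs.

Put $Q=(2\nu-5)!!\,W_0^\nu(8L)^{\Delta\nu/2}$. Distribute each factor $W_1/W_0=5^{-\Delta/2}$ equally over the $\Delta$ incident edges. This gives

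$$N(M)=Q\,e^{O(\nu^2/L)}\sum_\sigma\prod_{uu'\in E(G)}\frac{5^{\sigma_u}+5^{\sigma_{u'}}}{2\cdot5^{(\sigma_u+\sigma_{u'})/2}}.$$

An uncut edge contributes $1$, and a cut edge contributes $3/\sqrt5$. □

### 5.3 The Lower Bounds

We need the zero-field case of the following theorem.

**Sly–Sun Theorem [20].** *Let $\Delta\ge3$ and $b>\Delta/(\Delta-2)$. Unless NP = RP, there is no FPRAS for $\sum_\sigma b^{\operatorname{cut}(\sigma)}$ on $\Delta$-regular graphs.*

*Proof of Theorem 3.* Take $\Delta=8$, so that Lemma 7 uses twenty states. Since $9/5>16/9$, we have $3/\sqrt5>8/6$, and the Sly–Sun Theorem applies to $I(G)$.

With $L=2\nu^2$, an FPRAS for $N(M)$ estimates $I(G)$ within a constant factor. Apply this to $q$ disjoint copies of $G$ and take the $q$th root. For $q$ a large multiple of $1/\varepsilon$, this is an FPRAS for $I(G)$.

An almost uniform sampler would also give an FPRAS, by the product method of [16]. Start with the partition of $X$ into singletons, and maintain a partition into sets that are forced to be pendant subtrees. While more than three parts remain, every solution has two parts that are siblings. Some pair is therefore a sibling pair with probability at least $1/n^2$.

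By sampling, find a pair whose probability is $\Omega(1/n^2)$ and estimate that probability. Merge the pair, and force its union to be pendant by adding a two-state character. After $n-3$ steps there is one solution. The product of the probabilities is $1/N(M)$. □

*Proof of Theorem 4(b).* We use the quasilinear PCP theorem [9], followed by the standard linear-size reductions to bounded-degree Max-Cut [2,19]. Together they give constants $d,\alpha>0$ and a polynomial-time reduction with this property. A 3-SAT formula of size $\ell$ is mapped to an integer $c$ and a graph of maximum degree $d$ with $\nu\le\ell(\log\ell)^{O(1)}$ nodes. The maximum cut is at least $c$ if the formula is satisfiable, and at most $c-\alpha\nu$ otherwise.

We may assume the graph is a $d$-regular multigraph. To arrange this, take two copies and join corresponding nodes by enough parallel edges. Opposite cuts in the two copies cut all the new edges, so the gap is preserved.

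Replace every edge by $q$ copies, where $q\ge8$ is an even constant with $(3/\sqrt5)^{q\alpha}\ge2^5$. If the maximum cut before this replacement is $c^*$, then

$$(3/\sqrt5)^{qc^*}\le I(G)\le2^\nu(3/\sqrt5)^{qc^*}.$$

The values of $I(G)$ in the two cases are thus separated by a factor of at least $2^{4\nu}$.

Apply Lemma 7 with $\Delta=qd$ and $L=\lambda\nu$. Choose the even constant $\lambda$ so that the error factor lies between $2^{-\nu}$ and $2^\nu$. A factor-two estimate of $N(M)$ now decides the formula.

The matrix has at most $k_0=12+qd$ states per character, and $O(\nu^2)$ taxa and characters. The assumed algorithm would therefore solve 3-SAT in time $2^{o(\ell)}$. This contradicts ETH by the sparsification lemma [13]. □

We have not determined where approximate counting becomes hard between five and twenty states. Assuming NP ≠ RP, Theorems 2 and 3 place the first hard value in that interval. We have also not implemented the algorithms, and the constants in Sections 4.2 and 5.1 would need to be reduced for practical use.
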